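# Sharp Conditions for Stochastic Approximation Consensus With State-Dependent, Unbalanced Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the stochastic approximation consensus protocol with a common deterministic gain $a(t)$ when the topology may depend on past and present states. Edge weights are bounded, and the communication noises are martingale differences with bounded second moments. We determine how far the requirement of balance at every instant can be relaxed. (A) Let the gain be nonincreasing, let the graphs jointly contain a spanning tree uniformly in time, and let the accumulated difference between out-degrees and in-degrees be bounded by a nondecreasing function $R(t)\ge1$. Convergence to a common limit is guaranteed for all such topologies if and only if $\sum a=\infty$, $\sum a^2<\infty$ and $\sum a^{3/2}\min\{1,aR\}<\infty$. If only the last condition fails, deleting one edge of the complete digraph at each step can drive all states to infinity. (B) Let the graphs be jointly connected and jointly balanced over windows of length $O(t^\delta)$, and let the conditional noise variances be bounded. A gain that guarantees consensus exists if and only if $\delta\le3/7$. The known critical exponent for deterministic, instantaneously balanced topologies is $1/2$.**

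***Index Terms*—Consensus, critical connectivity, lower bounds, state-dependent topology, stochastic approximation.**

## I. Introduction

Agents that average noisy measurements of one another's states need a decreasing gain if their states are to settle. Huang and Manton [1] and Kar and Moura [2] used gains obeying the classical step rule $\sum a(t)=\infty$, $\sum a^2(t)<\infty$. Li and Zhang [3] proved that this rule is necessary and sufficient for unbiased mean square average-consensus on a fixed, balanced, strongly connected digraph. For nonincreasing gains with bounded consecutive ratios, they extended sufficiency, in mean square and almost surely, to deterministic flows of graphs that are uniformly jointly connected and balanced at every instant.

Later work relaxed these hypotheses in several directions. Huang, Dey, Nair and Manton [4] treated Markovian and arbitrary switching under balance conditions. Li and Wang [5] treated conditionally balanced random graphs that are independent of the noises. Huang [6] showed, through ergodic backward products, that mean square convergence to a common limit needs no balance when the noises do not influence the switching. Chen, Wang, Chen and Yin [7] let the connectivity windows grow like $t^\delta$ and found the critical exponent $\delta=1/2$ for balanced graphs.

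These results suggest that balance only decides the value of the limit, while the step rule secures its existence. However, in flocking, one of the motivations of [3], the links depend on the states and hence on earlier noises. Lobel, Ozdaglar and Feijer [8] showed that state dependence can defeat a distributed optimization method by destroying connectivity. We show that the protocol of [3] can fail even when connectivity is nearly complete. The disagreement fluctuates on the scale $\sqrt{a(t)}$, and a topology that reacts to its sign can turn the fluctuation into a steady drift. We know of no earlier gain criterion for switching that is both unbalanced and influenced by the noises.

Our results, all for bounded weights and a common deterministic gain, are the following.

i) For nonincreasing gains and uniform joint connectivity, we give a necessary and sufficient condition for guaranteed consensus under any nondecreasing bound $R(t)\ge1$ on the accumulated imbalance. With no such bound, $\sum a^2<\infty$ must be replaced by $\sum a^{3/2}<\infty$. All the gains allowed in the time-varying results of [3] continue to give consensus if and only if $R(t)=O(t^{1/4})$.

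ii) In the same setting, with a small initial gain and equal initial states, we find the worst-case static error up to constant factors.

iii) When connectivity and balance both hold only over windows of length $O(t^\delta)$, and the conditional noise variances are bounded, the critical exponent is $3/7$. The impossibility part covers all positive deterministic gains, monotone or not. If either state dependence or temporary imbalance is removed, every $\delta<1/2$ admits mean square consensus.

Several ideas have antecedents. Our counterexample resembles the feedback ratchets of statistical physics [9]. Correcting the state average by the accumulated imbalance is an instance of the perturbed test function method [10]. The Lyapunov function of Section IV is a smoothed relative of the weighted sums of sorted states used by Hendrickx and Tsitsiklis [11]. Reciprocity over time windows was studied without noise by Martin and Hendrickx [12].

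Section II sets up the model. Sections III and IV treat bounded and growing connectivity windows, respectively. Section V gives an example, and Section VI concludes.

We write $\mathbf 1$ for the vector of ones, $\|x\|$ for the maximum norm, and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. For a random variable $Z$, $\|Z\|_2=(EZ^2)^{1/2}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the parameters $N,h,\kappa$ introduced below.

## II. Problem Formulation

### A. Graphs and Imbalance

Digraphs have node set $\{1,\dots,N\}$, $N\ge2$, and adjacency matrix $\mathcal A=[a_{ij}]$ with $0\le a_{ij}\le1$ and $a_{ii}=0$. Here $a_{ij}$ is the weight of the edge from $j$ to $i$. The Laplacian is $L=\operatorname{diag}(\mathcal A\mathbf 1)-\mathcal A$. A union of digraphs is formed by adding their adjacency matrices. For $0<\kappa\le1$, a digraph or a union is *$\kappa$-rooted* if its edges of weight at least $\kappa$ contain a directed spanning tree.

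The *imbalance* is the vector $b$ with $b_i=\sum_j(a_{ji}-a_{ij})$, and the digraph is *balanced* if $b=0$. We have $\mathbf 1^Tb=0$, $\|b\|\le N$, and

$$b^Ty=\sum_{i,j}a_{ij}(y_j-y_i),\qquad y\in\mathbb R^N. \tag{1}$$

For a flow of digraphs $\mathcal G(t)$, $t=0,1,\dots$, the *accumulated imbalance* is $B(t)=\sum_{s<t}b(s)$.

### B. Consensus Protocol

The agents use the protocol of [3], with a deterministic gain $a(t)>0$ and deterministic initial states:

$$x_i(t+1)=x_i(t)+a(t)\sum_ja_{ij}(t)\big(x_j(t)+w_{ji}(t)-x_i(t)\big).$$

With $\xi_i(t)=\sum_ja_{ij}(t)w_{ji}(t)$, this reads

$$X(t+1)=(I-a(t)L(t))X(t)+a(t)\xi(t). \tag{2}$$

Let $\Phi(t,s)$ be the transition matrix of (2) from time $s$ to time $t$. Put $S(t)=\mathbf 1^TX(t)$ and $\bar x=S(0)/N$.

There is a filtration $\{\mathcal F_t\}$ such that $w_{ji}(t)$ is $\mathcal F_{t+1}$-measurable and $E[w_{ji}(t)\mid\mathcal F_t]=0$. The noises belong to $\mathcal S_\sigma$ if $Ew_{ji}^2(t)\le\sigma^2$ for all $i,j,t$. They belong to $\mathcal S'_\sigma$ if $E[w_{ji}^2(t)\mid\mathcal F_t]\le\sigma^2$ a.s. for all $i,j,t$. By *Gaussian noises* we mean i.i.d. $N(0,\sigma^2)$ noises, $\sigma>0$, with their natural filtration.

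*Definition 2.1:* A flow is *causal* if $\mathcal A(t)$ is $\mathcal F_t$-measurable for every $t$.

Thus $\mathcal G(t)$ may depend on $X(0),\dots,X(t)$, but it is fixed before the noises of step $t$ are drawn.

*Definition 2.2:* *Strong consensus* holds if all $x_i(t)$ converge, almost surely and in mean square, to one square integrable random variable $x^*$. *Consensus fails* if there is no finite random variable to which all $x_i(t)$ converge in probability.

## III. Uniform Connectivity Case

Fix an integer $h\ge1$, a number $\kappa\in(0,1]$, and a deterministic nondecreasing function $R$. In this section $R$ takes values in $[1,\infty]$. Put

$$U=\Big(\sum_{t\ge0}a^2(t)\Big)^{1/2},\qquad K=\sum_{t\ge0}a^{3/2}(t)\min\{1,a(t)R(t)\}. \tag{3}$$

We use the following assumptions.

**A1)** Almost surely, the union of the graphs over each window $[mh,(m+1)h)$ is $\kappa$-rooted.

**A2)** Almost surely, $\|B(t+1)\|\le R(t)$ for all $t$.

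**A3)** $\sum_ta(t)=\infty$ and $U<\infty$.

**A4)** $a(t)$ is nonincreasing.

*Remark 1:* After the weights are rescaled, the flows in [3, Theorems 4.1–4.3] satisfy A1) and have $B\equiv0$. At the other extreme, A2) with $R\equiv\infty$ imposes no restriction.

The disagreement vanishes whatever the imbalance is.

*Theorem 3.1:* Let the flow be causal, let the noises be in $\mathcal S_\sigma$, and assume A1), A3) and A4). Then $\operatorname{osc}X(t)\to0$ almost surely and in mean square.

*Proof:* Let $\tau_0$ be the first time at which $a(t)\le1/(4Nh)$. Lemma A.1 in Appendix A provides deterministic blocks $I_k=[\tau_k,\tau_{k+1})$ and a constant $q\in[e^{-1/2},1)$ such that

$$1\le\sum_{t\in I_k}a(t)\le2N,\qquad \operatorname{osc}\big(\Phi(\tau_{k+1},\tau_k)x\big)\le q\operatorname{osc}x .$$

The transition matrices depend on the noises, so we estimate along paths. For $\tau_k\le t\le\tau_{k+1}$ let $M(t)=\sum_{s=\tau_k}^{t-1}a(s)\xi(s)$, and let $M_k^*$ be the maximum of $\|M(t)\|$ over this range. The process $X-M$ obeys (2) with $-L(t)M(t)$ in place of $\xi(t)$. The transition matrices are stochastic after $\tau_0$, so

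$$\|X(t)-\Phi(t,\tau_k)X(\tau_k)\|\le(1+4N^2)M_k^*. \tag{4}$$

Doob's inequality gives $\|M_k^*\|_2\le C\sigma u_k$, where $u_k^2=\sum_{t\in I_k}a^2(t)$. Let $\Delta=\|\operatorname{osc}X(\tau_0)\|_2$, which is finite. Iterating (4) gives

$$\Big\|\max_{t\in I_k}\operatorname{osc}X(t)\Big\|_2\le q^k\Delta+C\sigma\sum_{l=0}^kq^{k-l}u_l. \tag{5}$$

The right side is square summable in $k$, which proves both assertions. □

Convergence of the states themselves needs one more condition.

*Theorem 3.2:* Let the flow be causal, let the noises be in $\mathcal S_\sigma$, and assume A1)–A4) and $K<\infty$. Then strong consensus holds. If moreover $a(0)\le1/(4Nh)$, then

$$\|x^*-\bar x\|_2\le C\big(\operatorname{osc}X(0)+\sigma U+\sigma K\big). \tag{6}$$

*Proof:* We keep the notation of the preceding proof.

*Step 1: The size of the disagreement.* Put $\alpha_0=u_0^2$ and $\alpha_k=a(\tau_k)$ for $k\ge1$. By A4), $\alpha_k$ is nonincreasing and $u_k^2\le2N\alpha_k$. Define

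$$g_k=\sum_{l=0}^kq^{k-l}\sqrt{\alpha_l},\qquad e_k=\sum_{l=0}^kq^{k-l}\big(\sqrt{\alpha_l}-\sqrt{\alpha_{k+1}}\big).$$

The right side of (5) is at most $q^k\Delta+C\sigma g_k$. Telescoping for each fixed $n=k-l$ gives the second of the bounds

$$g_k\le\frac{\sqrt{\alpha_{k+1}}}{1-q}+e_k,\qquad \sum_ke_k\le\sum_{n\ge0}(n+1)q^n\sqrt{\alpha_0}\le CU. \tag{7}$$

*Step 2: A corrector.* Set $z(\tau_1)=0$ and $z(t+1)=(1-a(t))z(t)+a(t)b(t)$. Then $z(t+1)$ is $\mathcal F_t$-measurable, its entries sum to zero, and $\|z(t+1)\|\le N$. Explicitly,

$$z(t+1)=\sum_{s=\tau_1}^ta(s)\pi(s)b(s),\qquad \pi(s)=\prod_{s<u\le t}(1-a(u)).$$

Let $t\in I_k$ and $1\le l\le k$. On $I_l\cap[0,t]$, the sequence $a$ is nonincreasing and at most $\alpha_l$, while $\pi$ is nondecreasing and at most $e^{1-(k-l)}$. Hence the maximum of $a\pi$ plus its total variation there is at most $3\alpha_le^{1-(k-l)}$.

By A2), every sum of $b$ over a subinterval of $[0,t]$ has norm at most $2R(t)$. Summation by parts on each block, together with $q^2\ge e^{-1}$, gives $\|z(t+1)\|\le CR(t)g_k^2$. Since $g_{k-1}\le g_k/q$, we conclude that

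$$\|z(t)\|+\|z(t+1)\|\le C\min\{1,R(t)g_k^2\},\qquad t\in I_k,\ k\ge1. \tag{8}$$

*Step 3: The corrected sum.* Let $Y(t)=(\mathbf 1-z(t))^TX(t)$. By (1) and (2), the terms containing $b(t)$ cancel, and

$$Y(t+1)-Y(t)=a(t)\big[z(t)^T+z(t+1)^TL(t)\big]X(t)+a(t)(\mathbf 1-z(t+1))^T\xi(t). \tag{9}$$

The last terms are the increments of a martingale bounded in $L^2$ by $C\sigma U$. The row vector in brackets annihilates $\mathbf 1$. By (5) and (8), the $L^2$ norms of the first terms therefore have sum at most

$$C\sum_{k\ge1}\sum_{t\in I_k}a(t)\min\{1,R(t)g_k^2\}\,(q^k\Delta+\sigma g_k).$$

If $e_k\le\sqrt{\alpha_{k+1}}$, then (7) gives $g_k\le C\sqrt{a(t)}$ throughout $I_k$. Otherwise it gives $g_k\le Ce_k$. The sum is thus at most $C(\Delta+\sigma K+\sigma U)$.

Hence $Y(t)$ converges almost surely and in mean square. Also $|Y(t)-Nx_i(t)|\le C\operatorname{osc}X(t)$, so Theorem 3.1 gives strong consensus.

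Finally, if $\tau_0=0$, then (4) gives $\|Y(\tau_1)/N-\bar x\|_2\le\Delta+C\sigma U$, and (6) follows. □

The next theorem shows that the term $K$ cannot be avoided.

*Theorem 3.3:* Assume A3)–A4) and Gaussian noises. There is a causal flow satisfying A1)–A2), in which every graph is the complete digraph with unit weights and at most one edge deleted, such that the following hold for every $X(0)$.

(a) If $K=\infty$, then $x_i(t)\to+\infty$ almost surely for every $i$.

(b) If $K<\infty$, then $Ex^*>\bar x$. If also $a(0)\le1/(4Nh)$, then

$$Ex^*-\bar x\ge\sigma(cK-CU). \tag{10}$$

The proof rests on a construction that is used again in Section IV. Let $\mathcal H_0$ be the digraph without edges and $\mathcal H_c$ the complete digraph with unit weights. Obtain $\mathcal H_+$ from $\mathcal H_c$ by setting $a_{12}=0$, and $\mathcal H_-$ by setting $a_{21}=0$.

Suppose $U<\infty$, and choose $\tau$ such that $a(t)\le1/(2N)$ for $t\ge\tau$. A *plan* consists of deterministic times $\tau\le t_0<t_1<\cdots$ and a deterministic sequence $\mathcal H(t)$ of these four graphs, with $\mathcal H(t)=\mathcal H_c$ for $t<t_0$. The interval $[t_k,t_{k+1})$ is called cycle $k$.

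Let $D(t)=x_1(t)-x_2(t)$. The *flow of the plan* uses $\mathcal H(t)$ at time $t$, except that $\mathcal H_+$ and $\mathcal H_-$ are interchanged throughout cycle $k$ whenever $D(t_k)<0$. This flow is causal.

According as $\mathcal H(t)$ is $\mathcal H_0,\mathcal H_c,\mathcal H_+,\mathcal H_-$, put $\lambda(t)=0,N,N-1,N-1$ and $\nu(t)=0,0,1,-1$. Define

$$\rho_k=\sum_{t=t_k}^{t_{k+1}-1}\nu(t)a(t)\prod_{u=t_k}^{t-1}(1-\lambda(u)a(u)),$$

$$\omega(s,t)=\big[1-(1-\lambda(s)a(s))^2\big]\prod_{s<u<t}(1-\lambda(u)a(u))^2 .$$

*Lemma 3.1:* Let the noises be Gaussian and $U<\infty$. The flow of any plan has the following properties.

i) $D(t)$ is Gaussian. Its variance satisfies $v(t+1)\ge(1-\lambda(t)a(t))^2v(t)+\sigma^2\lambda(t)a^2(t)$, and

$$v(t)\ge\frac{\sigma^2}{2}\sum_{s=\tau}^{t-1}a(s)\omega(s,t),\qquad \sum_{s=\tau}^{t-1}\omega(s,t)=1-\prod_{s=\tau}^{t-1}(1-\lambda(s)a(s))^2. \tag{11}$$

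ii) There is a zero-mean martingale $Z_n$, bounded in $L^2$, such that

$$S(t_n)=S(0)+\sum_{k<n}\rho_k|D(t_k)|+Z_n. \tag{12}$$

iii) If all $\rho_k\ge0$ and $\sum_k\rho_k\sqrt{v(t_k)}=\infty$, then $S(t_n)\to+\infty$ almost surely.

*Proof:* Whether or not the interchange takes place,

$$D(t+1)=(1-\lambda(t)a(t))D(t)+a(t)\zeta(t),\qquad \zeta=\xi_1-\xi_2 .$$

Given $\mathcal F_t$, $\zeta(t)$ is centered Gaussian, with variance $\sigma^2$ times the number of edges entering nodes 1 and 2. This number is deterministic and at least $\lambda(t)$. Hence the $\zeta(t)$ are independent Gaussian variables, and the inequality for $v(t+1)$ holds. Iterating it and using $1-(1-y)^2\le2y$ gives the first part of (11). The second part is a telescoping sum.

Let $\theta_k=1$ if $D(t_k)\ge0$, and $\theta_k=-1$ otherwise. During cycle $k$,

$$S(t+1)=S(t)+\theta_k\nu(t)a(t)D(t)+a(t)\mathbf 1^T\xi(t). \tag{13}$$

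Solving the recursion for $D$ from time $t_k$ gives

$$S(t_{k+1})-S(t_k)=\rho_k|D(t_k)|+\sum_{s=t_k}^{t_{k+1}-1}a(s)\big[\mathbf 1^T\xi(s)+\theta_k\chi(s)\zeta(s)\big],$$

where

$$\chi(s)=\sum_{s<t<t_{k+1}}\nu(t)a(t)\prod_{s<u<t}(1-\lambda(u)a(u)).$$

The number $\chi(s)$ is deterministic, and $|\chi(s)|\le1$ because $|\nu|\le\lambda$. Before $t_0$, $S$ is a martingale. Since $U<\infty$, ii) follows.

For iii), suppose that an event $F=\{\sum_k\rho_k|D(t_k)|\le M\}$, with $M$ finite, has probability $p>0$. The bound on a Gaussian density gives $P(|D(t)|<\tfrac p2\sqrt{v(t)})\le p/2$. Thus $E[|D(t_k)|1_F]\ge p^2\sqrt{v(t_k)}/4$. Summing with the weights $\rho_k$ gives $M=\infty$, a contradiction. The series in (12) therefore diverges almost surely, while $Z_n$ converges. □

*Proof of Theorem 3.3:* Take $\tau=\tau_0$, and let $t_0$ be the first time with $\sum_{\tau\le s<t_0}a(s)\ge1$. Define recursively

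$$\beta_k=a(t_k),\qquad \ell_k=\lfloor\min\{R(t_k),1/\beta_k\}\rfloor,\qquad t_{k+1}=t_k+2\ell_k .$$

The integers $\ell_k\ge1$ are nondecreasing. In cycle $k$, plan $\mathcal H_+$ for $\ell_k$ steps and then $\mathcal H_-$ for $\ell_k$ steps.

Every graph used is 1-rooted. Each cycle has a balanced union, and within cycle $k$ the accumulated imbalance has norm at most $\ell_k\le R(t_k)$. So A1) and A2) hold. Since $\lambda\ge1$, (11) and A4) give $v(t_k)\ge\sigma^2\beta_k/4$.

Let $P_1,P_2$ be the products of $1-(N-1)a(t)$ over the two halves of cycle $k$. By A4), $P_1\le P_2$ and $P_1\le\exp(-\ell_k\beta_{k+1})$. Also $\ell_k\beta_{k+1}\le1$. Therefore

$$\rho_k=\frac{(1-P_1)-P_1(1-P_2)}{N-1}\ge\frac{(1-P_1)^2}{N}\ge\frac{(\ell_k\beta_{k+1})^2}{4N}.$$

Let $K_k$ be the contribution of cycle $k$ to $K$. Then

$$K_k\le2\ell_k\beta_k^{3/2}\min\{1,\beta_kR(t_{k+1})\}\le\min\big\{2\sqrt{\beta_k},\ 4\beta_k^{5/2}\ell_{k+1}^2\big\}.$$

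If $\beta_{k+2}\ge\beta_k/4$, the second bound gives $K_k\le512N\rho_{k+1}\sqrt{\beta_{k+1}}$. Otherwise the first gives $K_k\le4(\sqrt{\beta_k}-\sqrt{\beta_{k+2}})$. Consequently

$$\sum_kK_k\le512N\sum_k\rho_k\sqrt{\beta_k}+8\sqrt{\beta_0}. \tag{14}$$

If $K=\infty$, then (14) and Lemma 3.1 iii) give $S(t_k)\to\infty$ a.s. The gains in one cycle sum to at most 2. By (13), Theorem 3.1 and the a.s. convergence of $\sum a(t)\xi(t)$, the oscillation of $S$ within cycle $k$ tends to zero a.s. Hence $S(t)\to\infty$, and Theorem 3.1 gives (a).

If $K<\infty$, then Theorem 3.2 and (12) give

$$N(Ex^*-\bar x)=\sum_k\rho_kE|D(t_k)|\ge c\sigma\sum_k\rho_k\sqrt{\beta_k}>0 .$$

When $\tau_0=0$, we have $1\le\sum_{t<t_0}a(t)\le2$. So $\beta_0\le U^2$, and the Cauchy inequality gives $\sum_{t<t_0}a^{3/2}(t)\le\sqrt2\,U$. Now (14) yields (10). □

*Theorem 3.4:* Assume A4) and $\sigma>0$. Strong consensus holds for all causal flows satisfying A1)–A2), all noises in $\mathcal S_\sigma$ and all initial states if and only if

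$$\sum_ta(t)=\infty,\qquad\sum_ta^2(t)<\infty,\qquad\sum_ta^{3/2}(t)\min\{1,a(t)R(t)\}<\infty. \tag{15}$$

If (15) is violated, consensus fails for one such flow with Gaussian noises.

If (15) holds, $a(0)\le1/(4Nh)$ and $X(0)=\bar x\mathbf 1$, then the supremum over these flows and noises satisfies

$$c\sigma(U+K)\le\sup\|x^*-\bar x\|_2\le C\sigma(U+K). \tag{16}$$

*Proof:* Theorem 3.2 gives sufficiency and the upper bound.

Take the constant flow $\mathcal H_c$ with Gaussian noises. Then $S(t)$ is Gaussian with variance $N(N-1)\sigma^2\sum_{s<t}a^2(s)$, so consensus fails if $U=\infty$. If $\sum a(t)<\infty$, Lemma 3.1 i) gives $\liminf v(t)>0$, and consensus fails again. The remaining case of necessity is Theorem 3.3(a).

The constant flow also shows that the supremum in (16) is at least $\sigma U/\sqrt2$. A suitable convex combination of this bound and (10) gives the lower bound. □

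*Corollary 3.1:* Say that a gain is *safe* if it guarantees strong consensus in the sense of Theorem 3.4.

i) For $R\equiv\infty$, a nonincreasing gain is safe if and only if $\sum a(t)=\infty$ and $\sum a^{3/2}(t)<\infty$.

ii) Every gain satisfying A3), A4) and $\sup_ta(t)/a(t+1)<\infty$ is safe if and only if $R(t)=O(t^{1/4})$.

*Proof:* Part i) is immediate from (15).

Under A3)–A4), $(t+1)a^2(t)\le U^2$. So $R(t)=O(t^{1/4})$ makes $\sqrt{a(t)}R(t)$ bounded, and then $K<\infty$.

Conversely, suppose $R(t)\ne O(t^{1/4})$. Choose integers $n_j$ such that both $2^{-3j/2}n_j^{1/4}$ and $2^{-5j/2}R(n_j)n_j^{-1/4}$ are at least $j$. Put

$$a(t)=\frac1{t+1}+\sum_{j\ge1}\frac{2^{-j}}{\sqrt{n_j}}\min\Big\{1,\frac{2n_j}{t+1}\Big\}.$$

The $j$th summand has $\ell^2$ norm at most $2^{1-j}$. Thus A3)–A4) hold, and $a(t)\le2a(t+1)$. The interval $[n_j,2n_j)$ contributes at least $j$ to $K$, so $K=\infty$. □

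*Remark 2:* The gains in ii) are exactly those of [3, Theorems 4.2 and 4.3]. Convergence for all of them survives an accumulated imbalance of order $t^{1/4}$, and no more. Unbiasedness is more fragile. With $R\equiv1$, every cycle in Theorem 3.3 has length two and a balanced union, yet $Ex^*>\bar x$ even when all agents start at $\bar x$.

## IV. Growing Window Case

For $0\le\delta\le1$, let $\Gamma_\delta$ be the class of causal flows with the following property. There are constants $H$ and $\kappa>0$, and deterministic times $0=s_0<s_1<\cdots$ with

$$s_{k+1}-s_k\le H(1+s_k)^\delta,$$

such that almost surely the union over each $[s_k,s_{k+1})$ is balanced and $\kappa$-rooted. This growth condition follows [7]. Such a flow satisfies A2) with $R(t)=NH(1+t)^\delta$.

Estimate (5) is no longer available. We first prove that the individual states converge without using connectivity. In the next theorem $R$ is finite, nonnegative and nondecreasing.

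*Theorem 4.1:* Let the flow be causal, let the noises be in $\mathcal S'_\sigma$ with $\sigma\ge0$, and assume A2)–A4). Suppose that, for some deterministic nonincreasing sequence $\varepsilon(t)>0$,

$$\sum_t\Big[(a(t)-a(t+1))R(t)+\frac{\sigma^2a^2(t)}{\varepsilon(t)}+\varepsilon(t)a^3(t)R^2(t)\Big]<\infty. \tag{17}$$

Then every $x_i(t)$ converges almost surely and in mean square. Almost surely, $x_i$ and $x_j$ have the same limit whenever $\sum_ta(t)a_{ij}(t)=\infty$.

*Proof:* Put $r(t)=(a(t)-a(t+1))R(t)$ and $\eta(t)=a(t)R(t)$. Then $\eta(t)\le\sum_{s\ge t}r(s)\to0$. We work after a time $t_*$ beyond which $\eta\le1/(20N)$ and $a\le1/(2N)$. Time arguments equal to $t$ are often omitted.

Define the weights

$$m(t)=\mathbf 1-a(t)B(t),\qquad \tilde m=m(t)-a(t)b(t).$$

Both vectors are $\mathcal F_t$-measurable. Their entries sum to $N$ and lie within $\eta$ of 1. Also $\|m(t+1)-\tilde m\|\le r(t)$. Let

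$$\varphi_t(y)=\sqrt{y^2+\varepsilon^2(t)}-\varepsilon(t),\qquad G_t(m,x)=\sum_{i,l}m_im_l\,\varphi_t(x_i-x_l).$$

The function $\varphi_t$ is even, convex and 1-Lipschitz, with $\varphi_t(0)=0$ and $\varphi_t''\le1/\varepsilon$. Moreover $0\le\varphi_{t+1}-\varphi_t\le\varepsilon(t)-\varepsilon(t+1)$. Since $\sqrt{y^2+\varepsilon^2}\ge u|y|+\varepsilon\sqrt{1-u^2}$ for $0\le u\le1$,

$$u|y|\le\varphi_t(y)+\varepsilon u^2,\qquad0\le u\le1. \tag{18}$$

Write $d_{ij}=x_j-x_i$ and $Q(t)=a\sum_{i,j}a_{ij}\varphi_t(d_{ij})$.

*Step 1: A step without noise.* Let $\tilde x=(I-aL)X$. The difference $\tilde x_i-\tilde x_l$ is a convex combination of $x_i-x_l$, the numbers $x_j-x_l$ with weights $aa_{ij}$, and the numbers $x_i-x_j$ with weights $aa_{lj}$. Apply convexity for $l\ne i$, and note that the diagonal terms of $G_t$ vanish. This gives

$$G_t(\tilde m,\tilde x)-G_t(\tilde m,X)\le2a\sum_{i,j}a_{ij}\sum_{l\ne i}\tilde m_i\tilde m_l\big[\varphi_t(x_j-x_l)-\varphi_t(x_i-x_l)\big].$$

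By symmetry and (1),

$$G_t(\tilde m,X)-G_t(m,X)=-a\sum_{i,j}a_{ij}\sum_l(\tilde m_l+m_l)\big[\varphi_t(x_j-x_l)-\varphi_t(x_i-x_l)\big].$$

Add these relations, inserting and subtracting the term $l=i$ in the first. We have $|2\tilde m_i\tilde m_l-\tilde m_l-m_l|\le5\eta$ and $2\tilde m_i^2\ge1/2$. Using (18) with $u=20N\eta$, we obtain

$$G_t(\tilde m,\tilde x)-G_t(m,X)\le a\sum_{i,j}a_{ij}\Big[5N\eta|d_{ij}|-\tfrac12\varphi_t(d_{ij})\Big]\le-\tfrac14Q+C\varepsilon a\eta^2. \tag{19}$$

*Step 2: Adding the noise.* The function $G_t(\tilde m,\cdot)$ is $C$-Lipschitz and has Hessian bounded by $C/\varepsilon$. Since $X(t+1)=\tilde x+a\xi$,

$$G_t(\tilde m,X(t+1))\le G_t(\tilde m,\tilde x)+C\sigma^2a^2/\varepsilon+\psi(t).$$

Here $\psi(t)$ is the left side minus its conditional mean given $\mathcal F_t$. It is a martingale difference with $E\psi^2(t)\le C\sigma^2a^2$. For $V(t)=G_t(m(t),X(t))$, (19) now gives

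$$V(t+1)\le(1+2r)^2\Big[V(t)-\tfrac14Q+\psi+C\varepsilon a\eta^2+\frac{C\sigma^2a^2}{\varepsilon}\Big]+N^2(\varepsilon(t)-\varepsilon(t+1)).$$

Divide by the bounded deterministic product $\prod_{s=t_*}^t(1+2r(s))^2$ and sum over $t$. By (17) and Doob's inequality, both $\sup_tV(t)$ and $\sum_tQ(t)$ belong to $L^2$. Since $\varphi_t(y)\ge|y|-\varepsilon(0)$, and by (18) with $u=\eta$, it follows that

$$\sup_t\operatorname{osc}X(t)\in L^2,\qquad\sum_ta\eta\sum_{i,j}a_{ij}|d_{ij}|\in L^2. \tag{20}$$

The increment of $m(t)^TX(t)$ equals

$$(m(t+1)-\tilde m)^TX(t+1)+a\sum_{i,j}a_{ij}(\tilde m_i-1)d_{ij}+a\tilde m^T\xi .$$

The first term is at most $Nr(t)\operatorname{osc}X(t+1)$ in modulus. Hence (20) and Doob's inequality give $\sup_t|m(t)^TX(t)|\in L^2$. As $m^TX/N$ is a convex combination of the states, $\sup_t\|X(t)\|\in L^2$.

*Step 3: Convergence of each state.* Let $f$ be a polynomial. By Taylor's formula and (1), the increment of $\sum_im_i(t)f(x_i(t))$ is

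$$a\sum_i\tilde m_if'(x_i)\xi_i+O\Big(r+\|X(t+1)-X(t)\|^2+a\sum_{i,j}a_{ij}\big(\eta|d_{ij}|+d_{ij}^2\big)\Big).$$

The implied constant depends on $f$, $N$ and $\sup_t\|X(t)\|$, and is finite a.s.

The first terms form a martingale transform whose conditional variances have an a.s. finite sum, so their series converges a.s. The remainder is a.s. summable, by (20), $U<\infty$, $\sum Q<\infty$ and the identity $y^2=\varphi_t(y)(\varphi_t(y)+2\varepsilon)$.

Since $m(t)\to\mathbf 1$, all power sums $\sum_ix_i^n(t)$, $1\le n\le N$, converge a.s. These sums determine a vector up to permutation, so the bounded sequence $X(t)$ has finitely many limit points. Its increments tend to zero, so it converges. Dominated convergence gives convergence in mean square.

Finally, if $x_i$ and $x_j$ have different limits, then $\varphi_t(d_{ij})\ge\varphi_0(d_{ij})$ is eventually bounded away from zero. In that case $\sum Q<\infty$ forces $\sum_ta(t)a_{ij}(t)<\infty$. □

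*Theorem 4.2:* Let $0\le\delta\le1$ and $\sigma>0$.

(a) If $\delta\le3/7$, the gain

$$a(t)=\frac{1}{(t+2)^{4/7}\ln(t+2)}$$

gives strong consensus for every flow in $\Gamma_\delta$, all noises in $\mathcal S'_\sigma$ and all initial states.

(b) If $\delta>3/7$, then for every positive deterministic gain, consensus fails under Gaussian noises for some flow in $\Gamma_\delta$ with weights in $\{0,1\}$.

(c) The gain $a(t)=(t+1)^{-\gamma}$ gives strong consensus for every flow in $\Gamma_\delta$, all noises in $\mathcal S'_\sigma$ and all initial states if and only if

$$\max\Big\{\frac12,\ \frac{2+2\delta}5\Big\}<\gamma\le1-\delta .$$

*Proof:* Part (b) and the necessity in (c) are proved in Appendix B.

For a flow in $\Gamma_\delta$ and a nonincreasing gain,

$$\sum_{k\ge0}a(s_{k+1})\ge\sum_{t\ge s_1}\frac{a(t)}{H(1+t)^\delta}. \tag{21}$$

Suppose the right side diverges. There are only finitely many spanning trees. So, almost surely, one of them has $\sum_ta(t)a_{ij}(t)=\infty$ on every edge, and the limits in Theorem 4.1 all coincide.

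The right side of (21) diverges for the gains in (a) and (c). These gains also satisfy A3)–A4), so it remains to verify (17).

For (a), take $\varepsilon(t)=(t+1)^{-1/7}$. The three terms in (17) are $O(t^{-8/7})$, $O(t^{-1}\ln^{-2}t)$ and $O(t^{-1}\ln^{-3}t)$.

For (c), note that $\delta<1/2<\gamma$, so the first term is summable. The other two are summable if $\varepsilon(t)=(t+1)^{-p}$ with

$$\max\{0,\,1+2\delta-3\gamma\}<p<2\gamma-1 .$$

The assumptions on $\gamma$ make this interval nonempty. □

The loss from $1/2$ to $3/7$ needs state dependence and temporary imbalance together.

*Corollary 4.1:* Let the noises be in $\mathcal S'_\sigma$.

i) The gain $(t+2)^{-1/2}/\ln(t+2)$ gives strong consensus for every flow in $\Gamma_{1/2}$ whose graphs are all balanced.

ii) For $\delta<1/2$, the gain $(t+1)^{\delta-1}$ gives mean square convergence to a common limit for every deterministic flow in $\Gamma_\delta$.

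*Proof:* In both cases the right side of (21) diverges. For i), apply Theorem 4.1 with $R\equiv0$ and $\varepsilon\equiv1$.

For ii), fix $s$ and replace the graphs before time $s$ by $\mathcal H_0$. This increases $R$ by at most a constant. Theorem 4.1, with $\sigma=0$ and $\varepsilon(t)=2^{-t}$, shows that $\Phi(t,s)$ tends to a matrix with identical rows. We conclude as in [6]. The matrices $\Phi(t,s)$ are deterministic and uniformly bounded, and the noise terms in

$$X(t)=\Phi(t,0)X(0)+\sum_{s<t}a(s)\Phi(t,s+1)\xi(s)$$

are orthogonal. Since $U<\infty$, dominated convergence for the sum of their second moments gives the claim. □

## V. Example

*Example 1:* Take two agents with $X(0)=0$, Gaussian noises and $a(t)=(t+2)^{-3/5}$. This gain meets all the gain conditions of [3]. At each step exactly one agent listens to the other, with weight one.

Suppose first that the order of listening is fixed in advance. Then $Ex_i(t)=0$ and $Ex_i^2(t)\le\sigma^2U^2$ for all $t$, whatever the order is.

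Now let the agent with the smaller state listen, with ties broken arbitrarily. The difference $D(t)$ is centered Gaussian, with $v(t+1)=(1-a(t))^2v(t)+\sigma^2a^2(t)$. Since $a(t)/a(t+1)=1+o(a(t))$, we have $v(t)\sim\sigma^2a(t)/2$. The conditional mean of $S(t+1)-S(t)$ is $a(t)|D(t)|$. Therefore

$$Ex_i(t)=\frac12\sum_{s<t}a(s)\sqrt{\frac{2v(s)}\pi}\sim\frac{5\sigma}{\sqrt\pi}\,t^{1/10}.$$

The process $D$ has the same law in the two experiments. Monitoring the disagreement alone therefore cannot reveal the drift.

## VI. Conclusion

When the topology can react to the states, the classical step rule no longer guarantees a consensus limit. For nonincreasing gains and uniform joint connectivity, the missing condition is $\sum a^{3/2}\min\{1,aR\}<\infty$. For growing windows of joint balance and connectivity, with bounded conditional noise variances, the critical exponent is $3/7$. We have not optimized the dependence of the constants on the number of agents. Gains that themselves adapt to the observed imbalance are also outside the scope of these results.

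## Appendix A

The following lemma adapts a standard argument on products of rooted graphs [13] to decreasing gains. See also [6].

*Lemma A.1:* Assume A1), A3) and A4), and let $a(\tau_0)\le1/(4Nh)$. There are deterministic times $\tau_0<\tau_1<\cdots$ and a constant $q=q(N,h,\kappa)\in[e^{-1/2},1)$ with the following properties. The gains on each $[\tau_k,\tau_{k+1})$ have sum in $[1,2N]$. Almost surely, $\operatorname{osc}(\Phi(\tau_{k+1},\tau_k)x)\le q\operatorname{osc}x$ for all $k$ and $x$.

*Proof:* Starting at $\tau_0$, cut time into successive shortest intervals on which the gains sum to at least 1. Each such sum is at most 2. Let each block $[\tau_k,\tau_{k+1})$ consist of $N-1$ of these intervals.

Let $J$ be one interval. Entrywise, $I-aL\ge(1-Na)(I+a\mathcal A)$. So its transition matrix satisfies

$$\Phi_J\ge e^{-4N}\Big(I+\sum_{t\in J}a(t)\mathcal A(t)\Big).$$

The smallest gain in a window of A1) is at least the average gain in the next window. Hence the smallest gains of the windows contained in $J$ have sum at least $(1-2ha(\tau_0))/h\ge1/(2h)$.

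Take two disjoint nonempty sets of nodes. The root of a spanning tree lies outside at least one of them, so some tree edge enters that set from outside. It follows that some edge from $j$ to $i$, entering one of the two sets, satisfies

$$(\Phi_J)_{ij}\ge\mu:=\frac{e^{-4N}\kappa}{2hN^2}.$$

All diagonal entries of $\Phi_J$ are also at least $\mu$.

Start from two distinct singletons and go backward through the $N-1$ intervals of a block. At each interval, add to each set every $j$ with $(\Phi_J)_{ij}\ge\mu$ for some $i$ in that set. While the sets are disjoint, their total size increases, so they intersect by the end of the block.

Thus any two rows of the stochastic matrix $\Phi(\tau_{k+1},\tau_k)$ have entries at least $\mu^{N-1}$ in a common column. We may take $q=\max\{e^{-1/2},1-\mu^{N-1}\}$. □

## Appendix B
## The Lower Bounds in Theorem 4.2

The noises are Gaussian. If $U=\infty$, the constant flow $\mathcal H_c$ defeats consensus, as in Theorem 3.4. So assume $U<\infty$, and choose $\tau=t_0\ge1$ with $a(t)\le1/(2N)$ for $t\ge t_0$. Put

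$$\ell_k=\lceil t_k^\delta\rceil,\qquad t_{k+1}=t_k+3\ell_k,\qquad\beta_k=\min_{t_k\le t<t_{k+1}}a(t).$$

Since $t_{k+1}\le4t_k$, for $p>1-\delta$ we have

$$\sum_kt_k^{-p}\le4^{p+\delta}\sum_{t\ge1}t^{-p-\delta}<\infty. \tag{B.1}$$

*Step 1: Sparse cycles.* Call cycle $k$ *sparse* if the plan uses $\mathcal H_c$ at one time where the minimum $\beta_k$ is attained, and $\mathcal H_0$ at all its other times. Such a cycle has a balanced, 1-rooted union, and $\rho_k=0$.

If $\sum_k\beta_k<\infty$, make every cycle sparse. Lemma 3.1 i) gives

$$\liminf_tv(t)\ge v(t_0)\prod_k(1-N\beta_k)^2>0,$$

so consensus fails.

*Step 2: Necessity in (c).* The condition $U<\infty$ forces $\gamma>1/2$. Step 1 and (B.1) force $\gamma\le1-\delta$.

Suppose that both hold but $5\gamma\le2+2\delta$. With $R(t)=(t+1)^\delta$ we have $aR\le1$, and $K=\sum_t(t+1)^{\delta-5\gamma/2}=\infty$. The cycles of the flow in Theorem 3.3 have balanced, 1-rooted unions, and a cycle starting at time $t$ has length at most $2(1+t)^\delta$. This flow belongs to $\Gamma_\delta$ and drives the states to infinity.

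*Step 3: Selecting cycles for (b).* The classes $\Gamma_\delta$ increase with $\delta$, so we may assume $3/7<\delta<1/2$. By Step 1 we may also assume $\sum_k\beta_k=\infty$. Because $\delta>3/7$, we can choose $p$ with

$$1-\delta<p<\tfrac43\delta. \tag{B.2}$$

Call cycle $k$ *active* if $t_k^{-p}\le\beta_k\le1/\ell_k$.

The numbers $\beta_k$ below $t_k^{-p}$ have a finite sum, by (B.1). Those above $1/\ell_k$ satisfy $\beta_k\le\ell_k\beta_k^2$, so their sum is at most $U^2$. Therefore

$$\sum_{k\text{ inactive}}\beta_k<\infty,\qquad\sum_{k\text{ active}}\beta_k=\infty. \tag{B.3}$$

Make every inactive cycle sparse.

*Step 4: The plan in an active cycle.* Divide the cycle into three parts of length $\ell_k$. Use $\mathcal H_+$ on the first and $\mathcal H_-$ on the third. On the middle part use either $\mathcal H_0$ throughout or $\mathcal H_c$ throughout. This choice is what lets us handle nonmonotone gains.

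Let $P_1,P_3$ be the products of $1-(N-1)a(t)$ over the outer parts, and let $P_2$ be the product of $1-Na(t)$ over the middle part. Each satisfies $1-P_i\ge\ell_k\beta_k/2$. The two choices give

$$(N-1)\rho_k=(1-P_1)-P_1P(1-P_3),\qquad P\in\{1,P_2\}.$$

If $P_1\le1/3$, both values are at least $1/3$. Otherwise they differ by

$$P_1(1-P_2)(1-P_3)\ge(\ell_k\beta_k)^2/12,$$

so one of them has modulus at least $(\ell_k\beta_k)^2/24$. Interchanging $\mathcal H_+$ and $\mathcal H_-$ in the plan reverses the sign of $\rho_k$. In every case, a deterministic choice achieves

$$\rho_k\ge\frac{(\ell_k\beta_k)^2}{24N}. \tag{B.4}$$

Every cycle has a balanced, 1-rooted union, so the flow of this plan belongs to $\Gamma_\delta$.

*Step 5: Divergence.* By (B.3), $\sum_t\lambda(t)a(t)=\infty$. Hence $\sum_{s=\tau}^{t-1}\omega(s,t)\to1$, while $\omega(s,t)\to0$ for each fixed $s$.

We also have $\omega(s,t)\le2\lambda(s)a(s)$, which is summable over the times $s$ in inactive cycles. By dominated convergence, these times contribute $o(1)$ to $\sum_s\omega(s,t)$.

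At every time $s<t_k$ in an active cycle, $a(s)\ge t_k^{-p}$. Thus (11) gives $v(t_k)\ge\sigma^2t_k^{-p}/4$ for large $k$. For large active $k$, (B.4) and (B.2) now yield

$$\rho_k\sqrt{v(t_k)}\ge\frac{\sigma}{48N}\,\beta_k\,t_k^{2\delta-3p/2}\ge\frac{\sigma}{48N}\,\beta_k .$$

By (B.3) and Lemma 3.1 iii), $S(t_k)\to+\infty$ almost surely. Hence consensus fails, which proves (b). □
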